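\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{de}{Definition}
\newtheorem{pro}{Proposition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{Detection of Strong Signals in Colored Noise: Minimax Error with Scarce Noise-Only Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how reliably a strong, unknown, rank-one signal can be detected in complex Gaussian noise with an unknown $m\times m$ covariance matrix, given $p\geq m$ primary samples and $n$ noise-only samples. All detectors are allowed, and each is judged by its worst case. For $n<m$, we obtain the exact finite dimensional minimax receiver operating characteristic (ROC) at infinite signal-to-noise ratio (SNR). It has an error floor: the two error probabilities add up to at least $(m-n-1)/(2m)$, whatever the SNR and $p$. We then let $m$ and $p$ diverge proportionally with $n-m$ fixed, and find the minimax total error up to a factor $1+o(1)$ whenever the SNR $\omega$ satisfies $\omega/(mp)\to\tau\in(0,\infty]$. For finite $\tau$, this error is of order $p^{-1/8}(\ln p)^{-1/2}$, although the error of Roy's largest root test at $n=m$ does not vanish. For $n=m$ and $\omega$ proportional to $p^\epsilon$ with $\epsilon\geq2$, the total error of Roy's test is within a constant factor of the minimax error exactly when $\epsilon>5/2$. That factor tends to $(2\epsilon-4)/(2\epsilon-5)$.
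\end{abstract}

\section{Introduction}
Many sensing systems must decide whether a signal is present without knowing its waveform, its direction, or the covariance of the noise. The usual remedy is to collect noise-only samples and use them to whiten the primary data. Under Gaussian noise, this produces an $F$-matrix, which is central when the signal is absent and has a rank-one non-centrality parameter when a single non-random signal is present \cite{james}.

The standard statistic for this problem is the leading eigenvalue of the $F$-matrix, known as Roy's largest root \cite{nadakuditi,johnstoneRoy}. There is good reason to use it for strong signals. Suppose that the dimension $m$, the number $p$ of primary samples, and the excess $n-m$ of noise-only samples all grow proportionally. Above a phase transition, the leading eigenvalue then separates from the others, and local inference about the signal strength depends asymptotically on that eigenvalue alone \cite{djo}.

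Noise-only samples, however, are often scarce. Dharmawansa, Atapattu, Evans, and Debbah \cite{source} derived an exact distribution of the largest root which is especially simple when $n-m$ is small. They showed that, for $n=m$, Roy's test needs a signal-to-noise ratio (SNR) $\omega$ of order $p^2$. If $\omega/(mp)\to\tau$, its receiver operating characteristic (ROC) tends to
\begin{align}\label{royroc}
1-P_D=(1-P_F)^{1+\tau}.
\end{align}
Their result prompts the following question. At these SNRs and above, how much of the remaining error is forced by the shortage of noise-only samples, and how much is due to the choice of statistic? The first part of the question also makes sense for $n<m$, where the $F$-matrix does not exist.

The closest earlier work is that of Johnstone and Onatski \cite{jo}. For real data with $n\geq m$ and a fixed sub-critical value of $\omega/p$, they found the limiting power envelope of invariant tests. They showed that the full spectrum is informative there although the largest root is not. Their setting allows $m/n\to1$, but the two hypotheses are contiguous, so the optimal error does not vanish. Limit laws for individual eigenvalues at a spiked hard edge are given in \cite{desrosiers,ramirez}, and high SNR approximations of Roy's statistic in fixed dimension are given in \cite{johnstoneRoy}. To our knowledge, the optimal error at the scale (\ref{royroc}) or beyond, and the optimal high SNR performance for $n<m$, have not been determined.

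In this paper, we answer the question in the minimax sense, over all detectors. We first reduce the problem to a comparison of two eigenvalue densities, using priors of the type introduced by Kiefer and Schwartz \cite{kiefer} to prove admissibility. The resulting likelihood ratio is the product of a determinant and a factor governed by the few largest roots. We then show that conditioning on a large deviation of the determinant shifts the parameter of the Bessel process which describes those roots. This yields the exact constants.

The results distinguish three situations. For $n<m$, every detector has an error floor, which we identify exactly in every dimension (Theorem \ref{thfloor}). For fixed $n-m$ and $\omega/(mp)\to\tau\in(0,\infty)$, with $m$ and $p$ growing proportionally, both error probabilities can be made polynomially small, in contrast to (\ref{royroc}) (Theorem \ref{thcrit}). For fixed $n-m\geq0$ and still larger SNR, there is a further transition at $\omega=p^{2+1/(2(n-m+1))}$. Only above this power of $p$ does Roy's test attain the optimal order of the total error (Theorem \ref{thstrong}).

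Section II formulates the problem. Section III reduces it to a likelihood ratio and analyzes the determinant in that ratio. Section IV gives the finite and high dimensional results, and Section V concludes. The longer proofs are in the appendices.

{\it Notation}: The superscript $(\cdot)^H$ is the Hermitian transpose, $(a)_k$ is the Pochhammer symbol, and $x_+=\max(x,0)$. The standard normal density and tail probability are $\varphi$ and $\Q$. The Barnes function $G$ satisfies $G(z+1)=\Gamma(z)G(z)$ and $G(1)=1$. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ is bounded away from $0$ and $\infty$. The letter $C$ stands for constants that do not depend on $m$.

\section{Detection Problem Formulation}
Let $p\geq m\geq2$ and $n\geq1$. We observe primary data $\bs X\in\mathbb C^{m\times p}$ and noise-only data $\bs Z\in\mathbb C^{m\times n}$. All columns are independent circular complex Gaussian vectors with a common covariance $\bs\Sigma\succ\bs0$, and $\E\{\bs Z\}=\bs0$. The hypotheses are
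\begin{align*}
\mathcal H_0:\ \E\{\bs X\}=\bs0,\qquad\qquad \mathcal H_1:\ \E\{\bs X\}=\bs a\bs s^T,
\end{align*}
where $\bs\Sigma$, $\bs a\in\mathbb C^m$, and $\bs s\in\mathbb C^p$ are all unknown. The SNR is $\|\bs s\|^2\bs a^H\bs\Sigma^{-1}\bs a$.

A detector is any measurable function $\phi(\bs X,\bs Z)\in[0,1]$, interpreted as the probability of declaring a signal. Let $P_F(\phi)$ be its largest false alarm probability over $\bs\Sigma$. Let $P_M(\phi;\omega)$ be its largest miss probability over all $(\bs\Sigma,\bs a,\bs s)$ with SNR at least $\omega$. The minimax ROC and the minimax risk are
\begin{align*}
P_M^\star(\delta;\omega)=\inf_{\phi:\,P_F(\phi)\leq\delta}P_M(\phi;\omega),\qquad
\mathcal R_\eta(\omega)=\inf_\phi\left[\eta P_F(\phi)+P_M(\phi;\omega)\right],
\end{align*}
where $0<\delta<1$ and $\eta>0$. Both are non-increasing in $\omega$. We call $\Err(\omega)=\mathcal R_1(\omega)$ the {\it minimax total error}.

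Throughout, we write
\begin{align*}
\alpha=n-m,\quad\beta=p-m,\quad N=n+p,\quad q=\min(m,n),\quad d=m-q,
\end{align*}
together with $\bs R=\bs X\bs X^H$, $\bs S=\bs Z\bs Z^H$, and $\bs W=\bs R+\bs S$. Almost surely, $\bs W^{-1}\bs S$ has $q$ non-zero eigenvalues
\begin{align*}
0<y_1<\cdots<y_q<1.
\end{align*}
The eigenvalues of $\bs W^{-1}\bs R$ are then the numbers $x_i=1-y_i$, together with $d$ ones.

For $n\geq m$, the eigenvalues $\lambda_1>\cdots>\lambda_m$ of the $F$-matrix $\bs S^{-1}\bs R$ satisfy $y_i=1/(1+\lambda_i)$. Roy's test therefore declares a signal when $y_1$ is small. We denote its total error $P_F+P_M$, minimized over the threshold, by $\Err_{\rm Roy}(\omega)$.

\section{Likelihood Ratio of the Eigenvalues}
Here we express the minimax risk through eigenvalue densities. The known results that we need are collected first.

\subsection{Preliminaries}
\begin{de}
For an integer $r\geq1$ and $a>-1$, the Jacobi density on $0<y_1<\cdots<y_r<1$ is
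\begin{align*}
\J_{r,a}(\bs y)=\frac1{Z_r(a)}\prod_{i=1}^r y_i^a(1-y_i)^\beta\prod_{i<j}(y_j-y_i)^2,
\end{align*}
where Selberg's integral \cite{forrester} gives
\begin{align}\label{selberg}
Z_r(a)=\prod_{j=1}^{r}\frac{\Gamma(j)\Gamma(\beta+j)\Gamma(a+j)}{\Gamma(a+\beta+r+j)}.
\end{align}
We associate with it the centered log-determinant and the constant
\begin{align}\label{defV}
V_{r,a}=\ln\frac{\Gamma(a+r)\Gamma(a+\beta+r)}{\Gamma(a+\beta+2r)}-\sum_{i=1}^r\ln y_i,\qquad
\Theta_a(\theta)=\frac{G(a+1)}{G(a+1-\theta)}.
\end{align}
\end{de}
For $a>0$, it follows from (\ref{selberg}) that
\begin{align}\label{shift}
\J_{r,a-1}=\frac{e^{V_{r,a}}}{\Gamma(a)}\J_{r,a}.
\end{align}

\begin{thm}[\cite{james,forrester}]
Under $\mathcal H_0$, the density of $\bs y$ is $f_0=\J_{q,|\alpha|}$ for every $\bs\Sigma$.
\end{thm}

\begin{de}
For $a>-1$, the Bessel process $0<b_1<b_2<\cdots$ with parameter $a$ is the determinantal process on $(0,\infty)$ with kernel
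\begin{align}\label{bessel}
\int_0^1J_a\big(2\sqrt{tb}\big)J_a\big(2\sqrt{tb'}\big)\dd t,
\end{align}
where $J_a$ is the Bessel function \cite{forrester}. Expectation under its law is denoted by $\E_a$.
\end{de}

\begin{thm}[\cite{prekopa}, {\cite[Prop.~2]{cule}}]\label{thlc}
Marginals of log-concave functions are log-concave. If log-concave probability densities on $\mathbb R$ converge in distribution to a continuous density, then they converge uniformly.
\end{thm}

\subsection{Reduction of the Minimax Problem}
Let $h_k$ be the coefficient of $t^k$ in $(1-t)^{-d}\prod_{i=1}^q(1-tx_i)^{-1}$, and put
\begin{align}\label{fk}
f_k=\frac{k!\,(N)_k}{(m)_k(p)_k}\,h_k\,f_0,\qquad k=0,1,2,\ldots.
\end{align}
We call a detector {\it monotone} if it is a function of $\bs y$ that is non-increasing in every coordinate. The next proposition is the rank-one case of James' expansion \cite{james}, with a monotonicity property of the kind studied in \cite{perlman}. We include a proof which also covers $n<m$.

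\begin{pro}\label{prmix}
Each $f_k$ is a probability density. At SNR $\omega$, the density of $\bs y$ is $\sum_k e^{-\omega}\omega^kf_k/k!$. If $\phi$ is monotone, then $\int\phi f_k$ is non-decreasing in $k$.
\end{pro}
\begin{IEEEproof}
See Appendix \ref{appmix}.
\end{IEEEproof}

The general linear group is not amenable, so the Hunt--Stein theorem does not justify restricting attention to $\bs y$. The following bounds do so at high SNR.

\begin{pro}\label{prred}
Let $\omega\geq(3N)^{4/3}$ and $k_\pm=\lfloor\omega\pm2\omega^{3/4}\rfloor$. For every $\eta>0$,
\begin{align*}
\int\min(\eta f_0,f_{k_+})-2e^{-\sqrt\omega/4}\leq\mathcal R_\eta(\omega)\leq\int\min(\eta f_0,f_{k_-})+2e^{-\sqrt\omega/4}.
\end{align*}
\end{pro}
\begin{IEEEproof}
See Appendix \ref{appred}.
\end{IEEEproof}

To separate the determinant from the rest of $h_k$, define
\begin{align*}
\pi_k=h_k\prod_{i=1}^qy_i,\qquad D_k=\frac{k!\,\Gamma(N+k)}{\Gamma(m+k)\Gamma(p+k)}=\frac{(k+p)_n}{(k+1)_{m-1}}.
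\end{align*}
Since $|\alpha|+q=m+\alpha_+$ and $|\alpha|+\beta+2q=N$, equation (\ref{fk}) becomes
\begin{align}\label{factor}
\frac{f_k}{f_0}=e^{V_{q,|\alpha|}}\,U_k,\qquad U_k=\frac{D_k\,\pi_k}{(m)_{\alpha_+}(p)_{\alpha_+}}.
\end{align}
Given $\bs y$, let $\gamma_1,\ldots,\gamma_q$ be independent geometric variables with $\Pr\{\gamma_i=j\}=y_ix_i^j$, $j\geq0$, and let $\gamma=\sum_i\gamma_i$. Comparing generating functions gives
\begin{align}\label{pik}
\pi_k=\begin{cases}
\Pr\{\gamma=k\mid\bs y\}&\text{if }d=0,\\
\E\left\{\binom{k-\gamma+d-1}{d-1}1_{\{\gamma\leq k\}}\,\middle|\,\bs y\right\}&\text{if }d\geq1.
\end{cases}
\end{align}

\subsection{Conditioning on the Determinant}
The two factors in (\ref{factor}) are dependent, and detection errors occur when the first one is atypical. The next result describes their joint behavior on that event. Define
\begin{align*}
\nu^2=\ln\frac{mp}{m+p},\qquad v_\theta=\left(\theta-\tfrac12\right)\nu^2.
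\end{align*}

\begin{pro}\label{prloc}
Let $m\to\infty$ with $m/p\to c_1\in(0,1]$ and $r=m+O(1)$, and fix $a\geq0$. Let $\bs y$ have density $\J_{r,a}$, and let $g$ be the density of $V=V_{r,a}$. For every sequence $\theta\to\theta_0\in(-\infty,a+1)$, the following hold.
\begin{enumerate}
\item[(i)] Uniformly in $v\in\mathbb R$,
\begin{align*}
g(v_\theta+v)=\frac{\Theta_a(\theta_0)}{\nu}\,e^{-\theta^2\nu^2/2-\theta v}\left[\varphi(v/\nu)+o(1)\right].
\end{align*}
\item[(ii)] Conditionally on $V=v_\theta$, the sequence $\bs\xi=\left(1/(mp\,y_i)\right)_{i\leq r}$, padded with zeros, converges in law in $\ell^1$ to $(1/b_i)_{i\geq1}$. Here $(b_i)$ is the Bessel process with parameter $a-\theta_0$.
\item[(iii)] For large $m$ and all $v\in\mathbb R$,
\begin{align*}
g(v_\theta+v)\,\E\{mp\,y_1\mid V=v_\theta+v\}\leq\frac C\nu\,e^{-\theta^2\nu^2/2-\theta v}.
\end{align*}
\end{enumerate}
\end{pro}
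\begin{IEEEproof}
See Appendix \ref{apploc}.
\end{IEEEproof}
Part (i) is a local form of the mod-Gaussian behavior known for random determinants \cite{dalborgo}. Parts (ii) and (iii) control the second factor in (\ref{factor}).

\section{ROC of the Minimax Detector}
We treat the finite and high dimensional regimes in turn.

\subsection{Finite Dimensional Analysis}
For $n\geq m$, the power of Roy's test tends to one as $\omega\to\infty$ at any false alarm rate. For $n<m$, no detector has this property in the worst case. Let $F_a$ be the c.d.f. of a product of $n$ independent ${\rm Beta}(a+j,\,N-m)$ variables, $j=1,\ldots,n$, and define
\begin{align*}
w(\delta)=1-F_{d-1}\left(F_d^{-1}(\delta)\right)>0,\qquad0<\delta<1.
\end{align*}

\begin{thm}\label{thfloor}
Let $1\leq n<m\leq p$, so that $d=m-n$. For every $\omega>0$ and $\delta\in(0,1)$,
\begin{align}\label{floor}
w(\delta)\leq P_M^\star(\delta;\omega)\leq e^{2np/\omega}\,w(\delta)+e^{-\omega/8}.
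\end{align}
Thus $P_D=1-w(P_F)$ is the exact minimax ROC at infinite SNR. The upper bound is achieved by declaring a signal when
\begin{align}\label{dettest}
\det\left[\bs Z^H\bs W^{-1}\bs Z\right]\leq F_d^{-1}(\delta).
\end{align}
\end{thm}
\begin{IEEEproof}
By (\ref{pik}), $\pi_k\leq(k+1)_{d-1}/\Gamma(d)$. Hence (\ref{shift}) and (\ref{factor}) give, for $k\geq1$,
\begin{align}\label{dom}
f_k\leq\frac{(k+p)_n}{(k+d)_n}\J_{n,d-1}\leq e^{np/k}\J_{n,d-1}.
\end{align}
The determinant in (\ref{dettest}) equals $\prod_iy_i$. Under $\J_{n,a}$, its moment of order $t$ is $Z_n(a+t)/Z_n(a)$, so its c.d.f. is $F_a$ by (\ref{selberg}). The test (\ref{dettest}) therefore has false alarm rate $\delta$, and its miss probability under $\J_{n,d-1}$ is $w(\delta)$. A Poisson variable with mean at least $\omega$ falls below $\omega/2$ with probability at most $e^{-\omega/8}$. The upper bound now follows from Proposition \ref{prmix} and (\ref{dom}).

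Since $f_k$ and $\J_{n,d-1}$ are probability densities, (\ref{dom}) also shows that $f_k\to\J_{n,d-1}$ in $L^1$. By Proposition \ref{prred},
\begin{align*}
\mathcal R_\eta(\omega)\geq\lim_{\omega'\to\infty}\mathcal R_\eta(\omega')=\int\min(\eta\J_{n,d},\J_{n,d-1}).
\end{align*}
By (\ref{shift}), the test (\ref{dettest}) is the Neyman--Pearson test between these two densities. When $\eta$ is its likelihood ratio threshold, the last integral equals $\eta\delta+w(\delta)$. Every detector with $P_F\leq\delta$ thus has $P_M\geq w(\delta)$.
\end{IEEEproof}
For example, when $n=1$ and $p=m$, the limiting ROC is $P_D=P_F^{1-1/m}$. The next corollary shows that additional primary samples cannot remove the floor when $n\leq m-2$.

\begin{cor}
Let $1\leq n<m\leq p$. For every $\omega>0$,
\begin{align}\label{simplefloor}
\Err(\omega)\geq\frac{m-n-1}{2m}.
\end{align}
Moreover, if $m\to\infty$ with $m/p\to c_1\in(0,1]$ and $m/n\to c_2\in(1,\infty)$, then
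\begin{align*}
1-w(\delta)\to\Q\left(\Q^{-1}(\delta)-\sigma\right),\qquad\sigma^2=\ln\frac{c_2^2}{(c_2-1)(c_1+c_2)}.
\end{align*}
\end{cor}
\begin{IEEEproof}
We may assume $d\geq2$. Put $L=\J_{n,d-1}/\J_{n,d}$. By (\ref{selberg}),
\begin{align*}
\int L\,\J_{n,d-1}=\frac{Z_n(d)Z_n(d-2)}{Z_n(d-1)^2}=\frac{(m-1)(p-1)}{(d-1)(N-1)}\leq\frac{m-1}{d-1}.
\end{align*}
Since $\min(1,L)\geq L/(1+L)$, Jensen's inequality gives
\begin{align*}
\Err(\omega)\geq\int\frac{\J_{n,d-1}}{1+L}\geq\frac{d-1}{m+d-2},
\end{align*}
which implies (\ref{simplefloor}).

Next, $(\ln\Gamma)''(x)=1/x+O(x^{-2})$. Therefore $(\ln Z_n)''(a)=\ln(m/d)-\ln(N/p)+o(1)\to\sigma^2$, uniformly for bounded $a-d$. It follows that $\int L^t\J_{n,d}\to e^{\sigma^2t(t-1)/2}$ for every real $t$. Hence $\ln L$ is asymptotically normal with variance $\sigma^2$, with mean $-\sigma^2/2$ under $\J_{n,d}$ and mean $\sigma^2/2$ under $\J_{n,d-1}$. This gives the stated ROC.
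\end{IEEEproof}

\subsection{High Dimensional Analysis}
In this subsection, we assume that
\begin{align}\label{regime}
m\to\infty,\qquad m/p\to c_1\in(0,1],\qquad\alpha=n-m\ \text{is a fixed integer}.
\end{align}
Then $\nu^2=\ln p+O(1)$, and $\Q(\nu/2)\asymp p^{-1/8}(\ln p)^{-1/2}$.

We begin at the SNR scale of (\ref{royroc}). Given a realization $(b_i)$ of a Bessel process, let $\psi$ be the continuous function on $(0,\infty)$ with Laplace transform
\begin{align*}
\int_0^\infty e^{-z\tau}\psi(\tau)\dd\tau=z^{-d}\prod_{i\geq1}\left(1+\frac z{b_i}\right)^{-1}.
\end{align*}
In other words, $\psi$ is the density of $\sum_iE_i/b_i$, integrated $d$ times from zero, where the $E_i$ are independent standard exponential variables. For $0<\theta<1$, define
\begin{align}\label{defK}
K_\alpha(\tau,\theta)=\Theta_{|\alpha|}(\theta)\;\E_{|\alpha|-\theta}\left\{\left(\tau^{\alpha+1}e^{1/\tau}\psi(\tau)\right)^\theta\right\}.
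\end{align}

\begin{thm}\label{thcrit}
Assume (\ref{regime}) and $\omega/(mp)\to\tau\in(0,\infty)$. The constants (\ref{defK}) are finite and positive, and
\begin{align}\label{criterr}
\Err(\omega)\sim2K_\alpha\left(\tau,\tfrac12\right)\Q(\nu/2)\asymp p^{-1/8}(\ln p)^{-1/2}.
\end{align}
More generally, let $\delta=p^{-\theta_0^2/2+o(1)}$ with $\theta_0\in(0,1)$, and put $K=K_\alpha(\tau,\theta_0)$. Then
\begin{align}\label{critroc}
P_M^\star(\delta;\omega)\sim K\,\Q\left(\nu-\Q^{-1}(\delta/K)\right).
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{appcrit}.
\end{IEEEproof}
The non-vanishing error in (\ref{royroc}) is therefore due to the statistic. At the same SNR, the optimal pairs $P_F=p^{-e_0+o(1)}$ and $P_M=p^{-e_1+o(1)}$ with $0<e_0<1/2$ lie on the curve $\sqrt{e_0}+\sqrt{e_1}=1/\sqrt2$. Neither $\tau$ nor $\alpha$ affects these exponents. The sign of $\alpha$ becomes decisive only at higher SNR.

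\begin{thm}\label{thstrong}
Assume (\ref{regime}), and let $\tau=\omega/(mp)\to\infty$ at any rate.
\begin{enumerate}
\item[(a)] If $\alpha=-d<0$, then
\begin{align*}
\Err(\omega)\sim\frac{2\,\Theta_d(1/2)}{\sqrt{\Gamma(d)}}\,\Q(\nu/2).
\end{align*}
\item[(b)] If $\alpha\geq0$, put $\ell=(\alpha+1)\ln\tau$ and $\theta=\frac12-\ell/\nu^2$, and let $Y_0$ be standard normal. Then
\begin{align}
\Err(\omega)&\sim\frac{\Theta_{\alpha+2}(\theta_+)}{1-\theta_+}\;\frac{\E\left\{\left(\ell-\nu^2/2+\nu Y_0\right)_+^{\alpha+1}\right\}}{[(\alpha+1)!]^2\,\tau^{\alpha+1}},\label{strong}\\
\Err_{\rm Roy}(\omega)&\sim\frac{\ell^{\alpha+1}}{[(\alpha+1)!]^2\,\tau^{\alpha+1}}.\label{royerr}
\end{align}
In particular,
\begin{align}\label{eff}
\frac{\Err(\omega)}{\Err_{\rm Roy}(\omega)}=\left(1-\frac{\nu^2}{2\ell}\right)_+^{\alpha+1}+o(1).
\end{align}
The error (\ref{strong}) is attained by declaring a signal when
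\begin{align}\label{opttest}
\sum_{i=2}^m\ln(1+\lambda_i)-\frac{k_-}{1+\lambda_1}>\ln\frac{\Gamma(N)}{\Gamma(n+1)\Gamma(p+\alpha+1)}-\ell,
\end{align}
where $k_-=\lfloor\omega-2\omega^{3/4}\rfloor$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{appstrong}.
\end{IEEEproof}

The reason for the gain over Roy's test can be read from the Jacobi density. If the noise alone produces a very large root, the remaining roots approximately follow $\J_{m-1,\alpha+2}$. If a strong signal produces it, they approximately follow $\J_{m-1,\alpha+1}$. The sum in (\ref{opttest}) distinguishes these two laws and so rejects false alarms that Roy's test accepts.

Substituting $\alpha=0$ in Theorems \ref{thcrit} and \ref{thstrong} gives the answer for the SNR scaling used in \cite{source}.

\begin{cor}
Let $n=m\to\infty$ with $m/p\to c_1\in(0,1]$, and let $\omega=\kappa p^\epsilon$ with fixed $\kappa>0$ and $\epsilon\geq2$. Then
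\begin{align*}
\Err(\omega)\asymp\begin{cases}
p^{-(2\epsilon-3)^2/8}(\ln p)^{-1/2}&\text{if }2\leq\epsilon<5/2,\\
p^{-1/2}(\ln p)^{1/2}&\text{if }\epsilon=5/2,\\
p^{2-\epsilon}\ln p&\text{if }\epsilon>5/2.
\end{cases}
\end{align*}
For $\epsilon>2$, we also have $\Err_{\rm Roy}(\omega)\asymp p^{2-\epsilon}\ln p$ and
\begin{align*}
\frac{\Err(\omega)}{\Err_{\rm Roy}(\omega)}\to\frac{(2\epsilon-5)_+}{2\epsilon-4}.
\end{align*}
\end{cor}
At $\omega=p^3$, for instance, the total error of Roy's test is asymptotically twice the minimax error, which is of order $p^{-1}\ln p$. If a single noise-only sample is removed, the minimax error rises to order $p^{-1/8}(\ln p)^{-1/2}$, and no increase in SNR lowers that order.

\section{Conclusion}
This paper has determined the minimax performance of detectors of a strong rank-one signal in complex Gaussian noise when noise-only samples are scarce. For $n<m$, there is an exact error floor, attained at infinite SNR by a determinant test. For fixed $n-m$ and proportionally growing $m$ and $p$, the minimax total error has been found up to a factor $1+o(1)$ at SNRs of order $mp$ and above. At $n=m$, Roy's test gains power at SNR $p^2$, but its total error reaches the optimal order only beyond $p^{5/2}$. This comparison concerns the total error, and we make no corresponding claim for a fixed false alarm rate. Sharp asymptotics for $\omega=o(mp)$ are outside the scope of this paper. A closed form for (\ref{defK}), and extensions to real data and to signals of higher rank, are left for future work.

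\appendices
\section{Proof of Proposition \ref{prmix}}\label{appmix}
By invariance, we may take $\bs\Sigma=\bs I_m$ and $\bs a$ along the first coordinate vector $\bs e_1$. We may also give $\bs s$ a uniformly random direction. The first row of $\bs X$ is then spherically distributed. Its squared norm $R_{11}$ is a mixture of ${\rm Gamma}(p+k)$ laws, with $k$ Poisson of mean $\omega$. Given $k$, the density of the data relative to $\mathcal H_0$ is $R_{11}^k/(p)_k$. The density of $\bs y$ given $k$ is therefore $f_0\,\E\{R_{11}^k\mid\bs y\}/(p)_k$, with the expectation taken under $\mathcal H_0$.

Under $\mathcal H_0$, the matrix $\bs W^{-1/2}[\bs X\ \bs Z]$ is uniform on the Stiefel manifold and independent of $\bs W$. Hence $\bs B=\bs W^{-1/2}\bs R\bs W^{-1/2}$ is unitarily invariant and independent of $\bs W$. We have $R_{11}=W_{11}\,\bs u^H\bs B\bs u$ for the unit vector $\bs u=\bs W^{1/2}\bs e_1/\sqrt{W_{11}}$, and $\E\{W_{11}^k\}=(N)_k$. Given $\bs W$ and $\bs y$, the variable $\bs u^H\bs B\bs u$ is an average of the $m$ eigenvalues of $\bs B$ with ${\rm Dirichlet}(1,\ldots,1)$ weights. Its $k$th moment is $k!\,h_k/(m)_k$. This proves the mixture formula with (\ref{fk}).

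To increase $k$, we can increase the norm of the first row of $\bs X$ while keeping its direction and the other rows fixed. This increases $\bs X^H\bs X$ in the semi-definite order, and hence every eigenvalue of $\bs R$. Since $\bs S$ is unitarily invariant and independent of $\bs R$, the law of $\bs y$ is unchanged when $\bs R$ is replaced by the diagonal matrix of its ordered eigenvalues. The min-max principle for $\bs v^H\bs R\bs v/\bs v^H(\bs R+\bs S)\bs v$ now gives a coupling in which every $x_i$ is non-decreasing in $k$.

\section{Proof of Proposition \ref{prred}}\label{appred}
Put $\omega_0=\omega+\omega^{3/4}$. The assumption implies $\omega>16$, so the standard Poisson tail bounds give
\begin{align}\label{poisson}
\Pr\{{\rm Poisson}(\omega)<k_-\}\leq e^{-\sqrt\omega/4},\qquad
\Pr\{{\rm Poisson}(\omega_0)>k_+\}\leq e^{-\sqrt\omega/4}.
\end{align}
The detector $1\{f_{k_-}>\eta f_0\}$ is monotone, because $h_k$ is non-decreasing in each $x_i$. Proposition \ref{prmix} and (\ref{poisson}) then give the upper bound.

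For the lower bound, we use the construction of \cite{kiefer}. Let $\bs b$ be uniform on the sphere $\|\bs b\|^2=\omega_0$ in $\mathbb C^p$. Independently, let $\bs\zeta\in\mathbb C^m$ have density proportional to
\begin{align*}
(1+\|\bs\zeta\|^2)^{-N}e^{\omega_0u},\qquad u=\frac{\|\bs\zeta\|^2}{1+\|\bs\zeta\|^2}.
\end{align*}
This function is integrable because $N>m$. Set
\begin{align*}
\bs\Sigma^{-1}=\bs I_m+\bs\zeta\bs\zeta^H,\qquad\E\{\bs X\}=\bs\Sigma\bs\zeta\bs b^H.
\end{align*}
The SNR is $\omega_0u$, and the density of the data is
\begin{align*}
\pi^{-mN}(1+\|\bs\zeta\|^2)^N\exp\left\{-{\rm tr}\,\bs W-\bs\zeta^H\bs W\bs\zeta+2\Re(\bs\zeta^H\bs X\bs b)-\omega_0u\right\}.
\end{align*}
A Gaussian integration over $\bs\zeta$ shows that the resulting mixture $\mathbb M_1$ has density proportional to
\begin{align*}
\frac{e^{-{\rm tr}\,\bs W}}{\det[\bs W]}\;\E_{\bs b}\left\{\exp\left(\bs b^H\bs X^H\bs W^{-1}\bs X\bs b\right)\right\}.
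\end{align*}
The same construction with $\omega_0=0$ gives a mixture $\mathbb M_0$ of null distributions, with density proportional to $e^{-{\rm tr}\,\bs W}/\det[\bs W]$.

The ratio ${\rm d}\mathbb M_1/{\rm d}\mathbb M_0$ depends only on the eigenvalues of $\bs X^H\bs W^{-1}\bs X$, hence only on $\bs y$. It therefore equals the ratio of the two marginal densities of $\bs y$. By Proposition \ref{prmix}, this is $\sum_k\rho_kf_k/f_0$, where $(\rho_k)$ is a mixture of Poisson laws with means at most $\omega_0$.

Consequently, the detector $\phi^*$ that minimizes $\eta\int\phi\dd\mathbb M_0+\int(1-\phi)\dd\mathbb M_1$ over all detectors is monotone. By Proposition \ref{prmix} and (\ref{poisson}), the minimum is at least
\begin{align*}
\eta\int\phi^*f_0+\int(1-\phi^*)f_{k_+}-\sum_{k>k_+}\rho_k\geq\int\min(\eta f_0,f_{k_+})-e^{-\sqrt\omega/4}.
\end{align*}
Every detector satisfies $\int\phi\dd\mathbb M_0\leq P_F(\phi)$ and $\int(1-\phi)\dd\mathbb M_1\leq P_M(\phi;\omega)+\Pr\{\omega_0u<\omega\}$. Finally, $t=\omega_0(1-u)$ has density proportional to $t^{N-m-1}e^{-t}(1-t/\omega_0)_+^{m-1}$. It is thus stochastically smaller than a ${\rm Gamma}(N-m)$ variable, and
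\begin{align*}
\Pr\{\omega_0u<\omega\}=\Pr\{t>\omega^{3/4}\}\leq2^Ne^{-\omega^{3/4}/2}\leq e^{-\sqrt\omega/4}.
\end{align*}
This completes the proof.

\section{Proof of Proposition \ref{prloc}}\label{apploc}
{\it Step 1: The limit without conditioning.} Let $\bs y$ have density $\J_{r,c}$, where $c\to c_0>-1$. We claim that $\bs\xi$ converges in law in $\ell^1$ to $(1/b_i)$, with Bessel parameter $c_0$.

The convergence of finitely many coordinates is the usual hard edge limit \cite{forrester,holcomb}. We recall the computation to show that $c$ may vary. In terms of Jacobi polynomials, the points $mp\,y_i$ are determinantal with kernel
\begin{align*}
(bb')^{c/2}\left[\left(1-\frac b{mp}\right)\left(1-\frac{b'}{mp}\right)\right]^{\beta/2}\sum_{j=0}^{r-1}\frac{T_{j+1}-T_j}{c+1}\,\frac{P_j(b)P_j(b')}{\Gamma(c+1)^2},
\end{align*}
where $P_j(b)={}_2F_1(-j,j+c+\beta+1;c+1;b/(mp))$, $T_0=0$, and
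\begin{align*}
T_j=\frac{\Gamma(j+c+1)\Gamma(j+c+\beta+1)}{(mp)^{c+1}\Gamma(j)\Gamma(j+\beta)},\qquad j\geq1.
\end{align*}
Put $t_j=j(j+\beta)/(mp)$, so that $t_r\to1$. Uniformly in $j\leq r$ and bounded $b$, we have $T_j=t_j^{c+1}+o(1)$ and $P_j(b)={}_0F_1(c+1;-t_jb)+o(1)$. The sum is thus a Riemann--Stieltjes sum. After division by $(bb')^{c/2}$, the kernel converges uniformly on bounded sets to the corresponding quotient for (\ref{bessel}). Hadamard's inequality and dominated convergence give convergence of the Fredholm expansions on bounded intervals. Any fixed number of smallest points therefore converge jointly in law.

To control the other coordinates, fix $j\geq1$ and integrate $\sum_{i>j}\partial(x_i\J_{r,c})/\partial x_i$ over the ordered region. The boundary terms vanish, which gives
\begin{align*}
\E\left\{\sum_{i>j}\left(\frac{c\,x_i}{y_i}+2\sum_{l\leq j}\frac{x_i}{y_i-y_l}\right)\right\}=(r-j)(r-j+\beta).
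\end{align*}
Since $0<y_i-y_l\leq y_i$ and $1/y_i=1+x_i/y_i$, we obtain
\begin{align*}
\limsup_{m\to\infty}\E\left\{\sum_{i>j}\xi_i\right\}\leq\frac1{c_0+2j}.
\end{align*}
By Fatou's lemma, the limit sequence satisfies the same bound and is almost surely summable. Letting $j\to\infty$ proves the claim.

{\it Step 2: Exponential tilting.} By (\ref{selberg}), $Z_r(c)$ is proportional, as a function of $c$, to $e^{H(c)}/G(c+1)$, where
\begin{align*}
H(c)=\ln\frac{G(c+r+1)G(c+\beta+r+1)}{G(c+\beta+2r+1)}.
\end{align*}
The expansion $(\ln G)''(x)=\ln x+O(1/x)$ shows that $H''(c)=\nu^2+o(1)$, uniformly for bounded $c$. The centering constant in (\ref{defV}) is $H(a)-H(a-1)$. Hence, locally uniformly in $t<a+1$,
\begin{align}\label{mgf}
\E\{e^{tV}\}=\Theta_a(t)\,e^{H(a-t)-(1-t)H(a)-tH(a-1)}\sim\Theta_a(t)\,e^{t(t-1)\nu^2/2}.
\end{align}
Tilting $\J_{r,a}$ by $e^{tV}$ produces $\J_{r,a-t}$. Denote probability and expectation under the tilted law by $\Pr^{(t)}$ and $\E^{(t)}$, and put $Y=(V-v_\theta)/\nu$. Let $\mathbb B$ be the law of $(1/b_i)$ with parameter $a-\theta_0$. For every $\mathbb B$-continuity set $\mathcal C\subset\ell^1$ and every real $z$, (\ref{mgf}) and Step 1 give
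\begin{align}\label{indep}
\E^{(\theta)}\left\{e^{zY}1_{\{\bs\xi\in\mathcal C\}}\right\}=\E^{(\theta)}\{e^{zY}\}\;{\Pr}^{(\theta+z/\nu)}\{\bs\xi\in\mathcal C\}\to e^{z^2/2}\,\mathbb B(\mathcal C).
\end{align}
Under $\Pr^{(\theta)}$, the variable $Y$ is thus asymptotically standard normal and independent of $\bs\xi$.

{\it Step 3: Passage to densities.} In the coordinates $u_i=\ln y_i$, every Jacobi law has a log-concave density on the convex set $u_1<\cdots<u_r<0$. Indeed, $\beta\geq0$, and both $\ln(1-e^u)$ and $\ln(e^{u'}-e^u)=u'+\ln(1-e^{u-u'})$ are concave. Moreover, $Y$ is affine in these coordinates. We define its density, and the conditional laws given $Y$, by integration over the corresponding hyperplanes.

Suppose that $\mathcal C$ is a continuity set with $\mathbb B(\mathcal C)>0$ and that $\{\bs\xi\in\mathcal C\}$ is convex in $\bs u$. By Theorem \ref{thlc} and (\ref{indep}), the density of $Y$ on this event under $\Pr^{(\theta)}$ converges uniformly to $\mathbb B(\mathcal C)\varphi$.

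Taking $\mathcal C=\ell^1$ and undoing the tilt with (\ref{mgf}) proves (i). Conditional laws given $V$ are unaffected by the tilt, so division of the two densities at $Y=0$ gives
\begin{align*}
\Pr\{\bs\xi\in\mathcal C\mid V=v_\theta\}\to\mathbb B(\mathcal C).
\end{align*}
This applies to boxes in finitely many coordinates, which yields convergence of the finite dimensional distributions. It also applies to the sets $\{\sum_{i>j}\xi_i\leq\varepsilon\}$, which are convex in $\bs u$ and are continuity sets for all but countably many $\varepsilon$. Their $\mathbb B$-probabilities tend to one as $j\to\infty$. This proves (ii).

For (iii), we first note that $mp\,y_1$ has bounded second moments under $\Pr^{(\theta)}$. When $a-\theta\leq0$, rescaling all the $x_i$ by $x$ gives $\Pr^{(\theta)}\{x_1\leq x\}\leq x^{r(r+\beta)}$, which suffices. When $a-\theta>0$, the density $\J_{r,a-\theta}$ is log-concave in $\bs y$. The laws of $mp\,y_1$ are then log-concave and, by Step 1, tight, so their moments are bounded.

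By uniform integrability and (\ref{indep}), $Y$ remains asymptotically standard normal when $\Pr^{(\theta)}$ is weighted by $mp\,y_1$ and normalized. The weighted law is still log-concave in $\bs u$, because $y_1=e^{u_1}$. By Theorem \ref{thlc}, the density of $Y$ under this law is uniformly bounded for large $m$. Undoing the tilt proves (iii).

\section{Proof of Theorem \ref{thcrit}}\label{appcrit}
Let $k$ be either of $k_\pm$, so that $k/(mp)\to\tau$. Expanding the logarithms of the factors of $D_k$ gives
\begin{align}\label{Dk}
D_k=k^{\alpha+1}\exp\left\{\frac{mp}k+O\left(\frac mk+\frac{m^3}{k^2}\right)\right\}.
\end{align}
Since $\alpha_+=\alpha+d$, it follows from (\ref{factor}) that
\begin{align*}
U_k=(1+o(1))\,\tau^{\alpha+1}e^{1/\tau}(mp)^{1-d}\pi_k,
\end{align*}
where the $o(1)$ term is deterministic.

Consider a deterministic sequence of configurations for which $\bs\xi\to(1/b_i)$ in $\ell^1$, with all $b_i$ finite. Realizing $\gamma_i$ as $\lfloor E_i/(-\ln x_i)\rfloor\leq E_i/y_i$ shows that $\gamma/(mp)$ converges in law to $T=\sum_iE_i/b_i$. We claim that
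\begin{align*}
(mp)^{1-d}\pi_k\to\psi(\tau).
\end{align*}
For $d\geq1$, this follows from (\ref{pik}), because $T$ has no atoms and $\psi(\tau)=\E\{(\tau-T)^{d-1}1_{\{T\leq\tau\}}\}/\Gamma(d)$. For $d=0$, the quantity $mp\Pr\{\gamma_1+\gamma_2=j\}$ differs by $o(1)$, uniformly in $j$, from the density of $E_1/b_1+E_2/b_2$ at $j/(mp)$. That density is bounded and uniformly continuous on $\mathbb R$. Convolution with the law of the remaining terms proves the claim.

Put $a=|\alpha|$ and $V=V_{q,a}$, and let $\theta\to\theta_0\in(0,1)$. For fixed $v$, we have $v_\theta+v=v_{\theta+v/\nu^2}$. By Proposition \ref{prloc}(ii) and the extended continuous mapping theorem, conditionally on $V=v_\theta+v$, the variable $U_k$ converges in law to
\begin{align*}
U=\tau^{\alpha+1}e^{1/\tau}\psi(\tau),
\end{align*}
with Bessel parameter $a-\theta_0$.

By (\ref{pik}), $U_k\leq C$ when $d\geq1$, and $U_k\leq C\,mp\,y_1$ when $d=0$. Likewise $U\leq C(1+b_1)$, which has a finite mean by Appendix \ref{apploc}. Also $U>0$, because $\sum_{i\geq2}E_i/b_i$ is smaller than any given positive number with positive probability. Thus $0<K<\infty$.

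Let $\eta=e^{v_\theta}$ and fix $\mu>0$. By (\ref{factor}),
\begin{align*}
\int\min(\mu\eta f_0,f_k)=\eta\int_{\mathbb R}g(v_\theta+v)\,\E\left\{\min(\mu,e^vU_k)\mid V=v_\theta+v\right\}\dd v.
\end{align*}
Multiply the integrand by $\nu e^{\theta^2\nu^2/2}$. By Proposition \ref{prloc}(i) and (iii), the result is at most $Ce^{-\theta v}$ for $v\geq0$ and at most $Ce^{(1-\theta)v}$ for $v<0$. Dominated convergence therefore applies. We have
\begin{align*}
\int_{\mathbb R}e^{-\theta_0v}\min(\mu,e^vU)\dd v=\frac{\mu^{1-\theta_0}U^{\theta_0}}{\theta_0(1-\theta_0)},\qquad\eta\,e^{-\theta^2\nu^2/2}=e^{-(1-\theta)^2\nu^2/2}.
\end{align*}
The additive terms in Proposition \ref{prred} are smaller than every power of $1/p$. Using $\Q(x)\sim\varphi(x)/x$, we conclude that
\begin{align}\label{risk}
\mathcal R_{\mu\eta}(\omega)\sim\mu^{1-\theta_0}A_m,\qquad A_m=\frac K{\theta_0}\,\Q((1-\theta)\nu).
\end{align}
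The choice $\theta=1/2$ and $\mu=1$ proves (\ref{criterr}).

To prove (\ref{critroc}), define $\theta$ by $\delta=K\Q(\theta\nu)$. Then $\theta\to\theta_0$ and $\eta\delta\sim(1-\theta_0)A_m$. Therefore
\begin{align*}
P_M^\star(\delta;\omega)\geq\mathcal R_\eta(\omega)-\eta\delta\sim\theta_0A_m.
\end{align*}
Conversely, fix $\mu>1$, and let $\phi$ attain $\mathcal R_{\mu\eta}(\omega)$ up to $o(A_m)$. For every fixed $\mu'>0$,
\begin{align*}
(\mu'-\mu)\,\eta P_F(\phi)\geq\mathcal R_{\mu'\eta}(\omega)-\mathcal R_{\mu\eta}(\omega)-o(A_m).
\end{align*}
Apply (\ref{risk}), and let $\mu'$ approach $\mu$ from each side. This gives $\eta P_F(\phi)\sim(1-\theta_0)\mu^{-\theta_0}A_m$, and hence $P_M(\phi;\omega)\sim\theta_0\mu^{1-\theta_0}A_m$. Since $\mu>1$, we have $P_F(\phi)\leq\delta$ for large $m$. Letting $\mu\downarrow1$ yields $P_M^\star(\delta;\omega)\sim\theta_0A_m$, which is (\ref{critroc}).

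\section{Proof of Theorem \ref{thstrong}}\label{appstrong}
For (a), Theorem \ref{thfloor} shows that $\Err(\omega)$ lies between $\Err_\infty$ and $e^{2np/\omega}\Err_\infty+e^{-\omega/8}$, where
\begin{align*}
\Err_\infty=\int\min\left(1,\frac{e^{V_{n,d}}}{\Gamma(d)}\right)\J_{n,d}.
\end{align*}
Proposition \ref{prloc}(i) with $\theta=1/2$ gives
\begin{align*}
\Err_\infty\sim\frac{4\,\Theta_d(1/2)}{\sqrt{\Gamma(d)}}\,\frac{e^{-\nu^2/8}}{\sqrt{2\pi}\,\nu},
\end{align*}
which proves (a).

For (b), let $k$ be either of $k_\pm$. The right sides of (\ref{strong}) and (\ref{royerr}) exceed a fixed power of $1/\omega$, so the additive terms in Proposition \ref{prred} and (\ref{poisson}) are negligible.

{\it Step 1: Separating the largest root.} Put $\bs y'=(y_2,\ldots,y_m)$, $V=V_{m-1,\alpha+2}(\bs y')$, and $\Pi=\prod_{i\geq2}(1-y_1/y_i)_+$. Define
\begin{align*}
\bar f=A\,y_1^\alpha\,\J_{m-1,\alpha+2}(\bs y'),\qquad A=\frac{Z_{m-1}(\alpha+2)}{Z_m(\alpha)}=\frac{(m)_{\alpha+1}(p)_{\alpha+1}}{\alpha!\,(\alpha+1)!},
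\end{align*}
for all $y_1>0$. Expanding $h_k$ in powers of $x_1$ gives
\begin{align*}
h_k=\frac{x_1^{k+m-1}\,\chi}{\prod_{i\geq2}(y_i-y_1)}.
\end{align*}
Here $\chi$ is the probability that a sum of independent geometric variables, with ratios $x_i/x_1$ and means $x_i/(y_i-y_1)$ for $i\geq2$, is at most $k$. Using (\ref{defV}), (\ref{fk}), and (\ref{Dk}), we obtain on the ordered region
\begin{align}\label{split}
f_0=\bar f\,x_1^\beta\,\Pi^2,\qquad f_k=(1+o(1))\,\bar f\,e^{\ell+V}x_1^{k+p-1}\,\Pi\,\chi,
\end{align}
with a deterministic $o(1)$ term. In particular, everywhere,
\begin{align}\label{upper}
f_0\leq\bar f,\qquad f_k\leq(1+o(1))\,\bar f\,e^{\ell+V-ky_1}.
\end{align}
Let $\mathcal C=\{\sum_{i\geq2}1/y_i\leq mp\sqrt\tau\}$. On $\mathcal C\cap\{ky_1\leq\tau^{1/4}\}$, we have $y_1\sum_{i\geq2}1/y_i=O(\tau^{-1/4})$, so $y_1<y_2$ and $\Pi\to1$. Markov's inequality gives $1-\chi=O(\tau^{-1/2})$ there. Also $py_1\to0$ and $ky_1^2\to0$. By (\ref{split}), both bounds in (\ref{upper}) are therefore asymptotic equalities, uniformly on this set.

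Substitute $u=ky_1$, and note that $A/k^{\alpha+1}\sim\tau^{-\alpha-1}/[\alpha!\,(\alpha+1)!]$. We arrive at
\begin{align}\label{sandwich}
(1-o(1))\,I_-\leq\alpha!\,(\alpha+1)!\,\tau^{\alpha+1}\int\min(f_0,f_k)\leq(1+o(1))\,I_+,
\end{align}
where, with expectations under $\J_{m-1,\alpha+2}$,
\begin{align*}
I_+=\E\left\{\int_0^\infty u^\alpha\min(1,e^{\ell+V-u})\dd u\right\},\qquad
I_-=\E\left\{1_{\mathcal C}\int_0^{\tau^{1/4}}u^\alpha\min(1,e^{\ell+V-u})\dd u\right\}.
\end{align*}
The detector (\ref{opttest}) is $1\{\ell+V>k_-y_1\}$. It is monotone, so by (\ref{upper}) and Proposition \ref{prmix} its total error also obeys the upper bound in (\ref{sandwich}).

{\it Step 2: Evaluating $I_\pm$.} Since $\ell-\nu^2/2=-\theta\nu^2$, formula (\ref{strong}) will follow from
\begin{align}\label{goal}
I_\pm\sim\frac{\Theta_{\alpha+2}(\theta_+)}{(\alpha+1)(1-\theta_+)}\,\E\left\{(\nu Y_0-\theta\nu^2)_+^{\alpha+1}\right\}.
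\end{align}
By passing to subsequences, it suffices to treat two cases.

Suppose first that $\theta\nu\to\infty$ and $\theta\to\theta_0\in[0,1/2]$. We have $v_\theta=-\ell$, so Proposition \ref{prloc}(i) gives the density of $v=\ell+V$. Direct integration shows that
\begin{align*}
\int_{\mathbb R}\int_0^\infty u^\alpha\min(1,e^{v-u})\,e^{-\theta v}\dd u\dd v=\frac{\alpha!}{\theta^{\alpha+2}(1-\theta)}.
\end{align*}
The fraction of this integral lying outside the region $\{u\leq M/\theta,\ |v|\leq M/\theta\}$ tends to zero as $M\to\infty$, uniformly in $\theta\in(0,1/2]$.

Fix $M$. Inside that region, $v/\nu\to0$ uniformly, and $\Pr\{\mathcal C\mid V=v_\theta+v\}\to1$ uniformly by Proposition \ref{prloc}(ii). Furthermore, $M/\theta\leq\tau^{1/4}$ for large $m$. This is clear when $\theta\geq1/4$; otherwise $\ell\geq\nu^2/4$, whereas $1/\theta=o(\nu)$. Letting $M\to\infty$ after $m$, we obtain
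\begin{align*}
I_\pm\sim\Theta_{\alpha+2}(\theta)\,\frac{e^{-\theta^2\nu^2/2}}{\sqrt{2\pi}\,\nu}\,\frac{\alpha!}{\theta^{\alpha+2}(1-\theta)}.
\end{align*}
This is (\ref{goal}), because $\theta\nu\to\infty$ also implies
\begin{align*}
\E\left\{(\nu Y_0-\theta\nu^2)_+^{\alpha+1}\right\}\sim\frac{e^{-\theta^2\nu^2/2}}{\sqrt{2\pi}\,\nu}\,\frac{(\alpha+1)!}{\theta^{\alpha+2}}.
\end{align*}

Suppose next that $\theta\nu$ has a limit in $[-\infty,\infty)$, so that $\theta_+\to0$. By (\ref{mgf}), $Y=(V+\nu^2/2)/\nu$ converges to $Y_0$ in law and with all moments. Put $v=\ell+V=\nu Y-\theta\nu^2$. The inner integral in $I_+$ is at most
\begin{align*}
\frac{v_+^{\alpha+1}}{\alpha+1}+C(1+v_+^\alpha).
\end{align*}
The inner integral in $I_-$ is at least $v_+^{\alpha+1}/(\alpha+1)$ when $V\leq0$, since $\ell\leq\tau^{1/4}$ for large $m$. The event $\mathcal C\cap\{V\leq0\}$ has probability tending to one, by Step 1 of Appendix \ref{apploc} and the convergence of $Y$. Finally, $v/[\nu(1+|\theta|\nu)]$ converges in law and with all moments to a limit that is positive with positive probability. The same limit is obtained with $Y_0$ in place of $Y$. This proves (\ref{goal}), and hence (\ref{strong}).

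{\it Step 3: Roy's test.} Integrate (\ref{upper}) over $\bs y'$, using (\ref{shift}). Up to factors $1+o(1)$, the densities of $u=ky_1$ under $f_0$ and $f_k$ are bounded, respectively, by
\begin{align*}
\frac{e^{-\ell}u^\alpha}{\alpha!\,(\alpha+1)!}\qquad\text{and}\qquad\frac{u^\alpha e^{-u}}{\alpha!}.
\end{align*}
The event $\mathcal C$ has probability tending to one under both $\J_{m-1,\alpha+2}$ and $\J_{m-1,\alpha+1}$. Both bounds are thus asymptotic equalities, uniformly for $u\leq\tau^{1/4}$.

On $[0,\ell]$, the first expression is the smaller one, and its integral is the right side of (\ref{royerr}). This gives the asymptotic lower bound for every test between $f_0$ and $f_k$ based on $y_1$. The test $u\leq\ell$ attains it, since its miss probability is only $O(\ell^\alpha e^{-\ell})$. By Proposition \ref{prmix} and (\ref{poisson}), the miss probability of Roy's test at SNR $\omega$ lies between those under $f_{k_+}$ and $f_{k_-}$, up to $e^{-\sqrt\omega/4}$. This proves (\ref{royerr}).

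It remains to divide (\ref{strong}) by (\ref{royerr}). When $\theta\geq1/4$, the Gaussian expectation in (\ref{strong}) tends to zero, and so do both sides of (\ref{eff}). When $\theta<1/4$, we have $\nu/\ell\to0$, so that
\begin{align*}
\ell^{-\alpha-1}\,\E\left\{\left(\ell-\nu^2/2+\nu Y_0\right)_+^{\alpha+1}\right\}=\left(1-\frac{\nu^2}{2\ell}\right)_+^{\alpha+1}+o(1).
\end{align*}
The prefactor $\Theta_{\alpha+2}(\theta_+)/(1-\theta_+)$ is bounded, and it equals one whenever $2\ell\geq\nu^2$. This proves (\ref{eff}).

\end{document}
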